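# A recurrence criterion for absolute continuity of the likelihood maximiser in missing values models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximiser of the generalised log-likelihood of Aubry and Hirose when the auxiliary variables are linear images of $X\in\mathbb R^d$ plus independent noise. The observation measures are assumed to have densities, that of the direct observation being continuous and positive. We show that the maximiser is absolutely continuous, for all noise laws and all weights, if a random walk built from these densities is recurrent. Under injectivity, positivity, regularity and tail conditions, recurrence is also necessary. For observations with finite Fisher information there is no singular part when $d\le2$; when $d\ge3$ it is carried by a set of zero $(d-2)$-dimensional Hausdorff measure, and this exponent is optimal. For such observations, in any dimension, there is no singular part in noiseless models where each record lacks at most two coordinates, nor in deconvolution of a bounded density by isotropic Laplace noise. Three missing coordinates, or Gaussian noise in dimension three, can produce one.

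## 1 Introduction

### 1.1 Likelihood with diffuse observations

Let $S\ge1$. A random variable $X\in\mathbb R^d$ is observed directly, and also through
$$Y_s=A_sX+Z_s\qquad(1\le s\le S),\tag{1}$$
where $A_s:\mathbb R^d\to\mathbb R^{d_s}$ is linear and onto, and the noise $Z_s$ is independent of $X$ with known law $\kappa_s$. No assumption is made on $\kappa_s$, so (1) covers both deconvolution and missing coordinates. The direct observation is given the index $s=0$, with $A_0:=\mathrm{Id}$ and $\kappa_0:=\delta_0$.

For a finite positive measure $\rho$ on $\mathbb R^d$, write $|\rho|$ for its mass, $A_s\rho$ for its image, and $K_s\rho:=(A_s\rho)*\kappa_s$. Let $f_s(\cdot;\rho)$ be the Lebesgue density of the absolutely continuous part of $K_s\rho$.

The observations are probability measures $\mu_0=\mu_X$ and $\mu_s=\mu_{Y_s}$, with weights $w_s>0$ summing to 1. **Throughout the paper each $\mu_s$ has a Lebesgue density $m_s$, and $m_0$ is continuous and positive.** The log-likelihood of a probability measure $\nu$ is
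$$\mathfrak L(\nu):=-\sum_{s=0}^Sw_sD(\mu_s\|K_s\nu)=\sum_{s=0}^Sw_s\int\log\frac{f_s(y;\nu)}{m_s(y)}\,d\mu_s(y),\tag{2}$$
where $D$ is the relative entropy. A *maximiser* is a probability measure at which $\mathfrak L$ is finite and maximal. We write $\nu=\tilde\nu+\hat\nu$ for its absolutely continuous and singular parts with respect to $\mu_X$, or equivalently to Lebesgue measure.

For noises with bounded continuous densities, (2) is the functional of Aubry and Hirose [2], apart from the normalisation by reference measures. They allow arbitrary observation measures, and propose empirical measures smoothed by a Gaussian kernel as one example. They prove that $\hat\nu=0$ *for all observations* if $\sum_{s\ge1}w_s\gamma_s<1$, where $\gamma_s$ is the supremum of the ratio of two conditional densities of $Y_s$. This condition never holds in model (1), because a density on $\mathbb R^{d_s}$ has infimum zero. On the other hand, their examples with $\hat\nu\ne0$ use Dirac masses as observations.

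We ask the opposite question: which observations give $\hat\nu=0$ *for all noises and weights*? Smoothness and full support are not enough. Take $d=3$, $S=1$, $A_1=\mathrm{Id}$, standard Gaussian noise and $\mu_X=\mu_{Y_1}=\mathcal N(0,\frac12\mathrm{Id})$. We shall see that the maximiser has an atom whenever $w_0\le1/9$.

### 1.2 Related problems

For empirical observation measures, the statistical properties of the maximiser were studied by van der Vaart [16]. Without a direct term, Pouchol and Verdier [13] show that, for suitable operators, data outside the range of the model force a singular part.

The closest results concern the maximisation of Burg's entropy $\int m_0\log(d\tilde\nu/dx)$ under finitely many moment constraints. For trigonometric moments the solution has a density if $d\le2$, and need not have one if $d\ge3$ (Lang and McClellan [7]; Ringh *et al.* [14, Corollary 2.3]). Karlsson *et al.* [6, Remark 3.6] discuss general moment functions, Lipschitz for $d=1$ or twice differentiable and periodic for $d=2$. The argument is that a smooth nonnegative dual function with a zero cannot have an integrable reciprocal. It depends on the smoothness of the moment functions and can fail without it, even for $d=1$ [6, Example 3.8]. In (2) the constraints are replaced by a convolution with an arbitrary measure, so this argument is not available.

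For missing coordinates, Zou *et al.* [17] show that at most one density maximises the population likelihood. They also show that a density does so exactly when it reproduces the observed law under a missing at random mechanism. On finite spaces such a representation always exists (Gill *et al.* [4]). On $\mathbb R^d$, its existence is a case of our question.

Our method comes from statistical mechanics. Proposition 2.4 plays the role of the inequalities of Mermin and Wagner [10] and Hohenberg [5], with $\hat\nu$ as the condensate. The comparison of two opposite shifts follows Pfister [11], and recurrence appears in that context in Merkl and Wagner [9].

### 1.3 Outline of the results

In § 2 we show that $\hat\nu=0$, for all noises and weights, if $1/\psi$ is not integrable at the origin (Theorem 1). Here $\psi(h)$ is a weighted squared Hellinger distance between the observations and their translates. This condition is the recurrence of an explicit random walk.

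In § 3 we prove the converse (Theorem 2). It assumes that the $A_s$, $s\ge1$, are jointly injective, that $m_0$ has finite Fisher information, and that the other densities are continuous, positive and bounded, with regular tails.

In § 4 all observations have finite Fisher information. Theorem 3 bounds the size of the singular part, with an optimal exponent. Theorem 4 shows that two missing coordinates per record never create a singular part, whereas three can. Theorem 5 treats deconvolution of a bounded density by the noise with characteristic function $(1+|\xi|^2)^{-\alpha/2}$: a singular part is possible exactly when $d\ge3$ and $\alpha>2$.

As in [2], only the maximisation problem is considered, and the observations are deterministic.

## 2 Absolute continuity for arbitrary noise

We write $\tau_af:=f(\cdot-a)$. A density $m$ has *finite Fisher information* if $\sqrt m\in H^1$. The information $4\|\nabla\sqrt m\|_2^2$ is convex and translation invariant, so it is finite for any probability measure convolved with a Gaussian. It is also finite for a $C^2$ density with compact support, since then $|\nabla m|^2\le Cm$.

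### 2.1 Existence and optimality conditions

By Lemmata A.1 and A.2, a maximiser exists whenever $\mathfrak L\not\equiv-\infty$. This holds automatically in Corollary 2.5 and throughout §§ 3–4.

**Proposition 2.1.** *All maximisers have the same absolutely continuous part, hence the same singular mass. The maximiser is unique if this mass is zero. It is also unique if $A_1=\mathrm{Id}$, $m_1>0$, and $\kappa_1$ has a density whose Fourier transform does not vanish.*

*Proof.* The map $\nu\mapsto f_s(\cdot;\nu)$ is affine and $\log$ is strictly concave. So two maximisers have the same $f_s(\cdot;\nu)$, $\mu_s$-almost everywhere. Use $s=0$ for the first two claims and $s=1$ for the last. □

Given $\nu$ with $\mathfrak L(\nu)>-\infty$, put $U_s:=f_s(\cdot;\nu)$. Let $v_s:=m_s/U_s$ on $\{m_s>0\}$ and $v_s:=0$ elsewhere. We choose Borel versions with $0<v_0<\infty$ and $v_0U_0=m_0$ everywhere; thus $g:=1/v_0$ is $d\tilde\nu/d\mu_X$. Define
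$$\Lambda(\rho):=\sum_{s=0}^Sw_s\int v_s(y)f_s(y;\rho)\,dy.$$
This functional is additive and positively homogeneous, and $\Lambda(\nu)=1$. The next lemma is the usual gradient condition for mixtures (Lindsay [8]), in a form that needs no continuity.

**Lemma 2.2.** *The measure $\nu$ is a maximiser if and only if $\Lambda(\rho)\le|\rho|$ for every finite positive $\rho$. In that case $\Lambda(\rho)=|\rho|$ whenever $\rho\le\nu$.*

*Proof.* Let $|\rho|=1$ and $r_s:=f_s(\cdot;\rho)/U_s$. Then
$$\frac{\mathfrak L((1-t)\nu+t\rho)-\mathfrak L(\nu)}t=\sum_sw_s\int\frac{\log(1-t+tr_s)}t\,d\mu_s.$$
For $t\le\frac12$ the integrand is at least $-2\log2$, and it increases to $r_s-1$ as $t\downarrow0$. The limit is therefore $\Lambda(\rho)-1$, which gives necessity. Taking $t=1$ and using $\log r\le r-1$ gives sufficiency. If $\rho\le\nu$, the inequalities for $\rho$ and $\nu-\rho$ add up to an equality. □

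For constructing examples we use the adjoint $K_s^*v(x):=\int v(A_sx+z)\,d\kappa_s(z)$.

**Lemma 2.3.** *Let $\nu$ be a probability measure and let $v_0,\dots,v_S$ be bounded nonnegative Borel functions. Suppose that $\mu_s=v_s\cdot K_s\nu$ for every $s\ge0$, and that $\sum_{s\ge0}w_sK_s^*v_s$ is constant on $\mathbb R^d$. Then $\nu$ is a maximiser.*

*Proof.* Integrating against $\nu$ shows that the constant is 1. We have $\mathfrak L(\nu)=-\sum w_s\int\log v_s\,d\mu_s>-\infty$, and $v_s=m_s/U_s$ almost everywhere on $\{m_s>0\}$. Hence $\Lambda(\rho)\le\sum w_s\int v_s\,dK_s\rho=|\rho|$. □

### 2.2 A translation inequality

Let
$$\psi_s(a):=\tfrac12\|\sqrt{m_s}-\tau_a\sqrt{m_s}\|_2^2=1-\int\sqrt{m_s\,\tau_am_s},\qquad\psi(h):=\sum_{s=0}^Sw_s\psi_s(A_sh).$$
The function $\psi$ is even, continuous, and positive off the origin. It does not involve the noise.

**Proposition 2.4.** *For every maximiser $\nu$ and every even probability density $\eta$ on $\mathbb R^d$,*
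$$w_0\int v_0(x)\,(\hat\nu*\eta)(x)\,dx\le\int\psi(h)\eta(h)\,dh.\tag{3}$$

*Proof.* Since $K_s(\nu*\eta)=(K_s\nu)*(A_s\eta)$, we have almost everywhere
$$f_s(y;\nu*\eta)\ge\int U_s(y-A_sh)\eta(h)\,dh.$$
For $s=0$, the left side exceeds the right side by exactly $\hat\nu*\eta$. Put $B_s(a):=\int v_s\,\tau_aU_s$. Lemma 2.2 gives
$$1\ge\Lambda(\nu*\eta)\ge w_0\int v_0\,(\hat\nu*\eta)+\sum_{s=0}^Sw_s\int B_s(A_sh)\eta(h)\,dh.\tag{4}$$
By a change of variable, the inequality of arithmetic and geometric means, and $v_sU_s=m_s$,
$$B_s(a)+B_s(-a)=\int\big(v_s\,\tau_aU_s+U_s\,\tau_av_s\big)\ge2\int\sqrt{m_s\,\tau_am_s}=2\big(1-\psi_s(a)\big).$$
As $\eta$ is even, the last sum in (4) is at least $1-\int\psi\eta$. □

### 2.3 The recurrence condition

**Theorem 1.** *For any noise laws, every maximiser satisfies*
$$\int_{\mathbb R^d}\Big(\int\sqrt{m_0(x+h)}\,d\hat\nu(x)\Big)^2\frac{dh}{\psi(h)}\le\frac2{w_0}|\hat\nu|\,(1-|\hat\nu|).\tag{5}$$
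*In particular, if*
$$\int_{|h|<1}\frac{dh}{\psi(h)}=\infty,\tag{6}$$
*then for all noise laws and all weights every maximiser is absolutely continuous with respect to $\mu_X$.*

*Proof.* Let $F(h):=\int v_0(x+h)\,d\hat\nu(x)$. The left side of (3) is $w_0\int F\eta$. Taking for $\eta$ the normalised indicators of bounded symmetric Borel sets, we obtain $w_0(F(h)+F(-h))\le2\psi(h)$ for almost every $h$. For these $h$, the Cauchy–Schwarz inequality and $m_0=v_0U_0$ give
$$\Big(\int\sqrt{m_0(x+h)}\,d\hat\nu(x)\Big)^2\le\frac{2\psi(h)}{w_0}\int U_0(x+h)\,d\hat\nu(x).$$
Divide by $\psi(h)$ and integrate in $h$. Since $\int U_0=1-|\hat\nu|$, this is (5).

If $\hat\nu\ne0$, it charges a compact set. As $m_0$ is continuous and positive, the inner integral in (5) is then bounded below for $|h|<1$, and (6) fails. Finally, changing the weights changes $\psi$ by a factor bounded above and below, so (6) does not depend on them. □

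**Random walk interpretation.** Choose $s$ with probability $w_s$, and then draw $\xi$ from the density $|\mathcal F\sqrt{m_s}|^2$, where $\mathcal F$ is the unitary Fourier transform. By Plancherel's theorem, $A_s^{\mathsf T}\xi$ has characteristic function $1-\psi\ge0$. The Chung–Fuchs theorem [3] says that a random walk whose step has characteristic function $\phi$ is recurrent if and only if
$$\sup_{0<t<1}\int_{|h|<1}\mathrm{Re}\,\frac{dh}{1-t\phi(h)}=\infty.$$
By monotone convergence, *condition (6) is exactly the recurrence of the random walk with steps $A_s^{\mathsf T}\xi$.*

**Corollary 2.5.** *Suppose that $d\le2$ and all $m_s$ have finite Fisher information, or that $d=1$ and all $m_s$ have bounded variation. Then, for all noise laws and weights, the maximiser exists, is unique and is absolutely continuous.*

*Proof.* In the first case $\psi(h)\le C|h|^2$. In the second, $\psi_s(a)\le\frac12\|m_s-\tau_am_s\|_1\le C|a|$. So (6) holds. □

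## 3 Necessity of the recurrence condition

In this section we make the following hypothesis.

**(R)** The density $m_0$ has finite Fisher information, and $\bigcap_{s\ge1}\ker A_s=\{0\}$. For $s\ge1$, the density $m_s$ is continuous, positive and bounded, and $\sqrt{m_s}$ is integrable and belongs to $H^1$ outside some ball.

Inside that ball the indirect densities may be arbitrarily rough. When (6) fails, we shall look for noise densities proportional to the corresponding $v_s$. Then $K_s^*v_s$ is an autocorrelation, so it is maximal at the origin, where we shall put an atom.

### 3.1 A quadratic equation for the noise

**Lemma 3.1.** *Let $m$ be a continuous positive probability density on $\mathbb R^n$ with $\sqrt m\le M$. For each probability measure $q$ on $\mathbb R^n$ there is a unique continuous function $k=k[q]$ such that $0<k\le\sqrt m$ and*
$$k\,(k+k*q)=m.\tag{7}$$
*The map $q\mapsto k[q]$ is continuous from convergence in law to $L^2$. Moreover $\|m-\tau_am\|_2\le4M\|k-\tau_ak\|_2$ for all $a$.*

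*Proof.* For $k\ge0$, equation (7) is the fixed point equation
$$k=\sqrt{m+\tfrac14(k*q)^2}-\tfrac12\,k*q.$$
The function $b\mapsto\sqrt{m+b^2/4}-b/2$ maps $[0,\infty)$ into $(0,\sqrt m]$ and is $\frac12$-Lipschitz. The right side is thus a uniform contraction of the complete set $\{k\text{ continuous}:0\le k\le\sqrt m\}$. This gives existence and uniqueness.

The same Lipschitz bound gives
$$\|k[q']-k[q]\|_2\le\tfrac12\|k[q']-k[q]\|_2+\tfrac12\|k[q]*(q'-q)\|_2.$$
The last term tends to zero as $q'\to q$, by Plancherel's theorem and dominated convergence.

Finally, put $b:=k*q$, so that $k,b\le M$. Then
$$m-\tau_am=(k-\tau_ak)(k+b+\tau_ak)+\tau_ak\,(b-\tau_ab),$$
and $\|b-\tau_ab\|_2\le\|k-\tau_ak\|_2$. □

**Lemma 3.2.** *Let $\chi(x):=\sum_{s\ge1}\|m_s-\tau_{A_sx}m_s\|_2^2$. If (R) holds and (6) fails, then $\int m_0/\chi<\infty$.*

*Proof.* Let $s\ge1$ and $|a|\le\|A_s\|$. Plancherel's theorem, restricted to a small ball of frequencies, gives $\|m_s-\tau_am_s\|_2^2\ge c|a|^2$.

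Take a large ball $B$. On $B$, positivity and continuity give $|\sqrt{m_s}-\tau_a\sqrt{m_s}|\le C|m_s-\tau_am_s|$. The complement of $B$ contributes at most $C|a|^2$ to $\psi_s(a)$, by the $H^1$ condition. Hence $\psi_s(a)\le C\|m_s-\tau_am_s\|_2^2$. Also $\psi_0(x)\le C|x|^2\le C'\sum_{s\ge1}|A_sx|^2$, by joint injectivity. So $\psi\le C\chi$ on the unit ball, and $m_0/\chi$ is integrable there.

The function $\chi$ is continuous. It is positive off the origin, since a probability density has no period. As $|x|\to\infty$ we have $\max_{s\ge1}|A_sx|\to\infty$, and $\|m_s-\tau_am_s\|_2^2\to2\|m_s\|_2^2$ as $|a|\to\infty$. So $\chi$ is bounded below on $\{|x|\ge1\}$. □

### 3.2 The converse

**Theorem 2.** *Under (R), the maximiser is absolutely continuous for all noise laws and all weights if and only if (6) holds. If (6) fails, there are weights and continuous, positive, bounded noise densities for which a maximiser has an atom of mass $\frac12$.*

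*Proof.* By Theorem 1 we may assume that (6) fails. Let $M$ bound $\sqrt{m_s}$ for all $s\ge1$. For a probability measure $p$ on $\mathbb R^d$, let $k_s$ solve (7) with $m=m_s$ and $q=A_sp$, and set
$$\chi_p(x):=\sum_{s\ge1}\|k_s-\tau_{A_sx}k_s\|_2^2,\qquad J_p:=\int\frac{m_0}{\chi_p},\qquad T(p):=\frac{m_0}{J_p\chi_p}\,dx.$$
Lemma 3.1, together with $k_s\ge0$ and $\|k_s\|_2\le1$, gives $\chi/(16M^2)\le\chi_p\le2S$. So $1/(2S)\le J_p<\infty$ by Lemma 3.2, and $T$ takes its values in the set
$$\mathscr C:=\big\{p\text{ probability measure}:\ p\le32SM^2\,(m_0/\chi)\,dx\big\}.$$
This set is convex, tight and closed, hence compact for convergence in law. If $p_n\to p$, then $\chi_{p_n}\to\chi_p$ pointwise by Lemma 3.1, and $T(p_n)\to T(p)$ by dominated convergence. By the Schauder–Tychonoff theorem, $T$ has a fixed point $p\in\mathscr C$.

For this $p$ let $c_s:=\int k_s\le\int\sqrt{m_s}<\infty$. Define, for $s\ge1$,
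$$\kappa_s:=\frac{k_s}{c_s}\,dy,\qquad v_s:=2c_sk_s,\qquad v_0:=2J_p\chi_p,\qquad\nu:=\tfrac12(\delta_0+p).$$
Then $v_0\nu=\mu_0$, because $\chi_p(0)=0$ and $p=T(p)$. By (7), $v_s\cdot K_s\nu=\mu_s$. Moreover
$$K_s^*v_s(x)=2\int k_s\,\tau_{A_sx}k_s=2\|k_s\|_2^2-\|k_s-\tau_{A_sx}k_s\|_2^2.$$
Take $w_0:=1/(1+2SJ_p)$ and $w_s:=2J_pw_0$. The terms depending on $x$ then cancel in $\sum_{s\ge0}w_sK_s^*v_s$, and $\nu$ is a maximiser by Lemma 2.3. □

**Smoothed empirical measures.** Plancherel's theorem gives $\psi_0(h)\ge c|h|^2$ near the origin, so (6) always fails for $d\ge3$. Empirical measures convolved with Gaussians satisfy the conditions on densities in (R). For them, and jointly injective $A_1,\dots,A_S$, absolute continuity holds for all noises and weights if and only if $d\le2$.

**Rough observations.** Let $S=1$, $A_1=\mathrm{Id}$, and let $m_0$ be standard Gaussian. For $0<\beta<1$ put
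$$W(y):=\sum_{i=1}^d\sum_{j\ge0}2^{-j\beta}\cos(2^jy_i).$$
Take $m_1$ proportional to $m_0e^{\theta W}$, where $\theta\in C_c^\infty$ equals 1 near $[0,2\pi]^d$. The function $W$ is $\beta$-Hölder, and Parseval's identity gives $\|W-\tau_hW\|^2_{L^2([0,2\pi]^d)}\ge c|h|^{2\beta}$ for small $h$. Hence $\psi(h)\asymp|h|^{2\beta}$ near the origin. An atom is therefore possible on the line exactly when $\beta<\frac12$, and in the plane for every $\beta<1$.

Theorem 2 does not decide whether (6) is necessary when its failure is caused only by roughness of $m_0$.

## 4 Observations with finite Fisher information

We now work under the following hypothesis.

**(F)** All the densities $m_0,\dots,m_S$ have finite Fisher information.

We write $G_\alpha$, $\alpha>0$, for the density on $\mathbb R^d$ with characteristic function $(1+|\xi|^2)^{-\alpha/2}$ (see Lemma A.3). The case $\alpha=2$ is the isotropic Laplace law.

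### 4.1 Size of the singular part

**Theorem 3.** *Assume (F), with arbitrary noise laws and weights, and let $\nu$ be a maximiser. For $\epsilon>0$, let $N_j(\epsilon)$ be the least number of dyadic cubes of side $2^{-j}$ whose union carries all but at most $\epsilon$ of the mass of $\hat\nu$. Then*
$$\sum_{j\ge0}2^{-j(d-2)}N_j(\epsilon)<\infty.\tag{8}$$
*If $d\ge3$, then $\hat\nu$ is carried by a Borel set of zero $(d-2)$-dimensional Hausdorff measure.*

*Proof.* Let $r=2^{-j}$ and let $\eta$ be uniform on $[-r,r]^d$. On each dyadic cube $Q$ of side $r$ we have $\hat\nu*\eta\ge(2r)^{-d}\hat\nu(Q)$. Since $\psi(h)\le C|h|^2$, inequality (3) gives
$$\sum_Q\hat\nu(Q)\,r^{-d}\int_Qv_0\le C_1r^2,$$
with $C_1$ independent of $j$.

Put $M:=2C_1/\epsilon$, and choose a finite union $B$ of unit dyadic cubes with $\hat\nu(B^c)\le\epsilon/2$. Call $Q$ *good* if $Q\subset B$ and $r^{-d}\int_Qv_0\le Mr^2$. The other cubes carry mass at most $\epsilon$, so there are at least $N_j(\epsilon)$ good cubes. On at least half of each good cube, $g=1/v_0\ge4^j/(2M)$. Therefore
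$$2^{-jd}N_j(\epsilon)\le2\,\mathrm{Leb}\{x\in B:2Mg(x)\ge4^j\}.$$
Multiply by $4^j$ and sum, using $\sum_j4^j\mathbf 1_{4^j\le t}\le\frac43t$. The series (8) is at most $\frac{16}3M\int_Bg$. This is finite because $\int gm_0\le1$ and $m_0$ is bounded below on $B$.

For the last claim, choose $j_n\ge n$ with $2^{-j_n(d-2)}N_{j_n}(2^{-n})\le2^{-n}$, and let $E_n$ be a corresponding union of cubes. The set $\liminf E_n$ has zero $(d-2)$-dimensional measure. It carries $\hat\nu$ by the Borel–Cantelli lemma. □

Within a subspace of codimension two, summability of the covering numbers is also sufficient.

**Proposition 4.1.** *Let $d\ge3$. Let $E\subset\{0\}^2\times\mathbb R^{d-2}$ be a compact set meeting $n_j$ dyadic cubes of side $2^{-j}$, with $\sum_j2^{-j(d-2)}n_j<\infty$. Then any measure $\sigma$ of mass $\frac12$ on $E$ is the singular part of the unique maximiser in a model satisfying (F), with $S=1$, $A_1=\mathrm{Id}$, noise density $G_4$ and standard Gaussian $m_0$.*

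*Proof.* Let $\delta$ be a regularised distance to $E$ in $\mathbb R^{d-2}$ [15, Ch. VI, Theorem 2]. It is comparable to the distance and smooth off $E$, and its derivatives of order $l$ are $O(\delta^{1-l})$. In particular $\delta^6\in C^5$. Put
$$W(x):=\theta\big(x_1^2+x_2^2+\delta(x_3,\dots,x_d)^6\big),$$
where $\theta$ is smooth, nondecreasing, equal to the identity near 0, and eventually constant.

Near $E$, integrating $1/W$ in $(x_1,x_2)$ gives at most $C\log(2+1/\delta)$. This is locally integrable, since the $2^{-j}$-neighbourhoods of $E$ in $\mathbb R^{d-2}$ have summable volumes. Thus $J:=\int m_0/W<\infty$. Set
$$v_0:=2JW,\qquad\nu:=\frac{m_0}{v_0}\,dx+\sigma,\qquad v_1:=\frac1{w_1}(1-\Delta)^2(1-w_0v_0).$$
For small $w_0$, the function $v_1$ is positive, $C^1$, and constant outside a compact set. We have $v_0\nu=\mu_0$ and $w_0v_0+w_1G_4*v_1=1$. Integrating this identity against $\nu$ shows that $m_1:=v_1\,(G_4*\nu)$ is a probability density. It is positive, and has finite Fisher information by Lemma A.3. Apply Lemma 2.3 and Proposition 2.1. □

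For example, take $E=\{0\}^2\times C\times[0,1]^{d-3}$, where $C$ is the symmetric Cantor set with $2^n$ intervals of length $2^{-n}(n+1)^{-2}$ at stage $n$. Then $2^{-j(d-2)}n_j=O(j^{-2})$. The natural measure on $E$ gives mass $O(r^{d-2}\log^2(1/r))$ to small balls of radius $r$, so it vanishes on every set of dimension less than $d-2$. The exponent in Theorem 3 is therefore optimal.

### 4.2 Missing coordinates

Here each $A_s$ keeps $d_s$ of the coordinates, and $\kappa_s=\delta_0$.

**Theorem 4.** *Assume (F). If $d_s\ge d-2$ for every $s$, then the maximiser is unique and absolutely continuous, in any dimension and for all weights.*

*This fails with three missing coordinates. Let $d=S=5$ and $A_sx=(x_s,x_{s+1})$, with indices modulo 5, and let $m_0$ be standard Gaussian. There are weights and smooth positive densities $m_1,\dots,m_5$ satisfying (F) for which $|\hat\nu|=\frac12$.*

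*Proof.* For $d\le2$, use Corollary 2.5. For $d\ge3$, the set given by Theorem 3 has a Lebesgue-null image under every $A_s$, since $d_s\ge d-2$. Each $K_s\hat\nu$ is thus singular. By Lemma 2.2, $|\hat\nu|=\Lambda(\hat\nu)=0$.

We build the example in the coordinates $t_i=\tanh x_i$. There the standard Gaussian law has a density $b$, positive on $(-1,1)^5$, whose extension by zero is smooth. Let
$$\phi(y_1,y_2):=\cos(\tfrac\pi5)(y_1^2+y_2^2)+2y_1y_2,\qquad\Phi(t):=\sum_{s=1}^5\phi(t_s,t_{s+1}).$$
The circulant form $\Phi$ has eigenvalues $2\cos(\pi/5)+2\cos(2\pi l/5)$, $0\le l\le4$. It is therefore nonnegative of rank three, with kernel
$$P=\big\{(\mathrm{Re}\,ze^{4\pi is/5})_{1\le s\le5}:z\in\mathbb C\big\}.$$
In particular $J:=\int b/\Phi<\infty$. For $s\ge1$, $A_s$ maps $P$ bijectively onto $\mathbb R^2$; call the inverse $p_s$.

Let $\sigma$ be a measure of mass $\frac12$ on $P$, with a smooth radial density supported near the origin. Define, for $s\ge1$,
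$$v_0:=2J\Phi,\qquad\nu:=\frac b{v_0}\,dt+\sigma,\qquad w_s:=\frac{1-w_0}5,\qquad v_s:=\frac{1/5-2Jw_0\phi}{w_s}.$$
Choose $w_0$ so small that $v_s>0$ on $[-1,1]^2$. Then $v_0\nu=\mu_0$ and $\sum_{s\ge0}w_sv_s\circ A_s=1$. By cyclic symmetry, the five measures $\mu_s:=v_s\cdot A_s\nu$ have equal mass. Integrating the last identity against $\nu$ shows that this mass is 1.

It remains to check their regularity. The measure $A_s\sigma$ has a smooth compactly supported density. The absolutely continuous part of $\nu$ has marginal density
$$y\mapsto\int_{\ker A_s}\frac{b(p_s(y)+z)}{2J\Phi(z)}\,dz.$$
Since $\Phi$ is positive definite on the three-dimensional space $\ker A_s$, the function $1/\Phi$ is locally integrable there. So this marginal is smooth on $\mathbb R^2$, and positive exactly on $(-1,1)^2$. Thus $\mu_s$ has a $C_c^\infty$ density, and finite Fisher information, in the coordinates $t$.

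Returning to $x$ multiplies the $i$-th score by $1-t_i^2$ and adds $-2t_i$, so the information stays finite. All the $v_s$ are bounded as functions of $x$, and Lemma 2.3 applies. □

Say that a probability density $u$ on $\mathbb R^d$ *explains the observations at random* if there are Borel functions $\pi_s:\mathbb R^{d_s}\to[0,1]$ such that, almost everywhere,
$$\sum_{s=0}^S\pi_s(A_sx)=1\qquad\text{and}\qquad\pi_s\,f_s(\cdot;u)=w_sm_s\quad(0\le s\le S).$$
Here $\pi_s$ is the probability of observing pattern $s$, which depends only on the observed coordinates.

**Corollary 4.2.** *Under (F), if each pattern lacks at most two coordinates, exactly one density explains the observations at random. In the example of Theorem 4, none does.*

*Proof.* It suffices to show that these densities are the absolutely continuous maximisers (compare [17]). If $u$ is a maximiser, the equality case of Lemma 2.2 shows that $\pi_s:=w_sv_s$ works.

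Conversely, let $u$ explain the observations at random. Then $f_s(\cdot;u)\ge w_sm_s$, so $\mathfrak L(u)>-\infty$. Also $w_sv_s\le\pi_s$, so $\Lambda(\rho)\le|\rho|$ for absolutely continuous $\rho$. For general $\rho$, let $\eta_r$ be uniform on $[-r,r]^d$. Lebesgue's differentiation theorem and Fatou's lemma give $\Lambda(\rho)\le\liminf_{r\to0}\Lambda(\rho*\eta_r)\le|\rho|$. □

### 4.3 Laplace and Gaussian noise

From now on $S=1$ and $A_1=\mathrm{Id}$. For $d\ge3$ the answer depends on the noise. The next lemma combines Theorem 3 with the classical maximum principle argument for resolvents.

**Lemma 4.3.** *Let $\kappa_1$ be the law of a Lévy process $(L_t)$, started at 0, at an independent exponential time of mean 1. If (F) holds and $m_1$ is bounded, then $\hat\nu=0$, in any dimension and for all weights.*

*Proof.* For $r\le1$ let $T_r:=\inf\{t:|L_t|>r\}$. The strong Markov property gives $\kappa_1=\kappa'+\lambda*\kappa_1$, where
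$$\kappa':=\mathbb E\int_0^{T_r}e^{-t}\delta_{L_t}\,dt,\qquad\lambda:=\mathbb E\big[e^{-T_r}\delta_{L_{T_r}};\,T_r<\infty\big].$$
The measure $\kappa'$ is carried by the closed ball of radius $r$, and $|\kappa'|+|\lambda|=1$.

Apply Dynkin's formula to a smooth function which equals $|x|^2$ on the unit ball, is at least 1 outside it, and is constant near infinity. This gives $r^2\,\mathbb P(T_r\le t)\le Ct$. Taking $t=r^2/(2C)$, we get $|\kappa'|=\mathbb E(1-e^{-T_r})\ge cr^2$.

Suppose that $\epsilon:=|\hat\nu|/2>0$, and let $r=2^{-j}$. Let $\rho$ be the restriction of $\hat\nu$ to a union of $N_j(\epsilon)$ cubes of side $r$, chosen so that $|\rho|\ge\epsilon$. Then $K_1\rho=\rho*\kappa'+K_1(\rho*\lambda)$. The measure $\rho*\kappa'$ is at most $K_1\nu$, and it is carried by the $r$-neighbourhood $E_r$ of these cubes. Since $\rho$ is singular, the direct term of $\Lambda(\rho)$ vanishes. Lemma 2.2 therefore gives
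$$|\rho|=\Lambda(\rho)\le w_1\int_{E_r}v_1U_1+\Lambda(\rho*\lambda)\le\mu_1(E_r)+(1-|\kappa'|)\,|\rho|.$$
Hence $c\,\epsilon\,r^2\le3^d\|m_1\|_\infty N_j(\epsilon)\,r^d$ for every $j$. This contradicts (8). □

**Theorem 5.** *Let the noise density be $G_\alpha$, and fix any weights. The maximiser is absolutely continuous for all observations satisfying (F) with $m_1$ bounded if and only if $d\le2$ or $\alpha\le2$.*

*Proof.* The case $d\le2$ is Corollary 2.5. For $\alpha\le2$, the function $\Psi(\xi):=(1+|\xi|^2)^{\alpha/2}-1$ is the Lévy exponent of a subordinated Brownian motion. At an exponential time this process has characteristic function $1/(1+\Psi)$, so Lemma 4.3 applies.

Let $d\ge3$ and $\alpha>2$. By Lemma A.3, there is $r>0$ such that the integrable function $\Delta G_\alpha$ is negative on $\{0<|x|\le3r\}$. Take a nonzero smooth radial function $v_1\ge0$ supported in $\{r/2\le|y|\le r\}$, and put $V:=G_\alpha*v_1$.

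The function $V$ is smooth and radial, and $\Delta V<0$ on $\{|x|<2r\}$. On this ball it is thus strictly decreasing in $|x|$, with negative definite Hessian at 0. For $|x|>r$ it decreases to 0, because $G_\alpha$ is radially decreasing. Normalise $v_1$ so that $w_1V(0)=1$. Then
$$v_0:=\frac{1-w_1V}{w_0}\ge c\min(|x|^2,1).$$
So $1/v_0$ is locally integrable and tends to $w_0$ at infinity. If $m_0$ is a centred Gaussian density of large variance, it follows that $J:=\int m_0/v_0<1$.

Set $\nu:=(m_0/v_0)\,dx+(1-J)\delta_0$ and $m_1:=v_1\,(G_\alpha*\nu)$. Both $G_\alpha$ and $\nu$ are smooth off the origin, and $G_\alpha$ agrees with a Schwartz function near infinity. So $G_\alpha*\nu$ is smooth off the origin, and $m_1\in C_c^\infty$. Integrating $w_0v_0+w_1V=1$ against $\nu$ gives $\int m_1=1$. By Lemma 2.3, $\nu$ is a maximiser, and it has an atom. □

We end with the example announced in § 1.1.

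**Proposition 4.4.** *Let $d\ge3$, $\kappa_1=\mathcal N(0,\mathrm{Id})$ and $\mu_s=\mathcal N(0,b_s\mathrm{Id})$, with $b_0>0$ and $0<b_1<1$. Then the maximiser satisfies*
$$\nu(\{0\})\ge1-w_0\sum_{j\ge0}\big(1+jb_0(1-b_1)\big)^{-d/2}.$$

*Proof.* The maximiser is unique by Proposition 2.1, hence symmetric. If $\varphi$ denotes the standard Gaussian density, then $U_1=\varphi M$, where $M(y):=\int e^{x\cdot y-|x|^2/2}\,d\nu(x)$ is even and convex. Completing the square gives
$$V(x):=K_1^*v_1(x)=e^{-(1-b_1)|x|^2/2}\int\frac{m_1(y-b_1x)}{M(y)}\,dy.$$
The superlevel sets of $1/M$ are convex and symmetric. By Anderson's inequality [1], translating a centred Gaussian law cannot increase the mass of such a set. So the last integral is largest at $x=0$. Since $w_1V(0)=\Lambda(\delta_0)\le1$, we obtain $w_1V(x)\le e^{-(1-b_1)|x|^2/2}$.

The equality case of Lemma 2.2 gives $w_1V=1$ $\hat\nu$-almost everywhere, so $\hat\nu$ is carried by $\{0\}$. It also gives $w_0v_0+w_1V=1$ almost everywhere. Therefore
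$$|\tilde\nu|\le w_0\int\frac{d\mu_0(x)}{1-e^{-(1-b_1)|x|^2/2}},$$
and we conclude by expanding the geometric series. □

For $d=3$ and $b_0=b_1=\frac12$ the series equals $8\sum_{n\ge4}n^{-3/2}<9$.

## A Technical lemmata

**Lemma A.1.** *Suppose that for each $s$ there is $p>1$ with $\sum_Q\|m_s\|_{L^p(Q)}<\infty$, the sum being over unit lattice cubes. Then $\mathfrak L\not\equiv-\infty$ for all noise laws. The hypothesis holds under (F), under (R), and for densities of bounded variation on the line.*

*Proof.* Let $\bar m_s:=\sum_Q\mu_s(Q)\mathbf 1_Q$. By Jensen's inequality,
$$\int_Qm_s\log\frac{m_s}{\mu_s(Q)}\le\frac p{p-1}\,\mu_s(Q)\log\frac{\|m_s\|_{L^p(Q)}}{\mu_s(Q)}\le\frac p{p-1}\|m_s\|_{L^p(Q)}.$$
So $D(\mu_s\|\bar m_s)<\infty$.

Choose $R$ with $\kappa_s(\{|z|\le R\})>0$. Convolve $\mu_s$ with the uniform law on the ball of radius $R+\sqrt{d_s}$, and lift the result by a right inverse of $A_s$ to a probability measure $\nu_s$. Then $f_s(\cdot;\nu_s)\ge c\,\bar m_s$, so $\mathfrak L(\sum_sw_s\nu_s)>-\infty$.

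For the last claim, Sobolev's inequality gives $\|m_s\|_{L^p(Q)}\le C\|\sqrt{m_s}\|^2_{H^1(Q)}$ for some $p>1$. Under (R), use boundedness on the finitely many remaining cubes. On the line, $\sup_Qm_s$ is at most $\mu_s(Q)$ plus the variation of $m_s$ on $Q$. □

**Lemma A.2.** *If $\mathfrak L\not\equiv-\infty$, a maximiser exists.*

*Proof.* Take a maximising sequence $(\nu_n)$. Map it by $x\mapsto(A_sx)_{0\le s\le S}$ into the product of the one-point compactifications of the spaces $\mathbb R^{d_s}$. Along a subsequence the images converge to a probability measure $\Pi$, carried by the closure of the range of this map.

For $y$ in that closure, let $I$ be the set of indices $s$ for which $y_s$ is finite. The range of the linear map $(A_s)_{s\in I}$ is closed, so $(y_s)_{s\in I}$ has a preimage. Let $x(y)$ be the preimage of least norm, with $x(y)=0$ if $I$ is empty. Let $\nu$ be the image of $\Pi$ under this Borel map.

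If $\lambda_s$ is the restriction to $\mathbb R^{d_s}$ of the $s$-th marginal of $\Pi$, then $A_s\nu\ge\lambda_s$. Convolution preserves continuous functions vanishing at infinity, so $K_s\nu_n\to\lambda_s*\kappa_s$ vaguely. Relative entropy is lower semicontinuous for convergence in law (Posner [12]). Applying this on the compactified space, where $\mu_s$ does not charge infinity, gives
$$D(\mu_s\|K_s\nu)\le D(\mu_s\|\lambda_s*\kappa_s)\le\liminf_nD(\mu_s\|K_s\nu_n).$$
So $\nu$ is a maximiser. □

**Lemma A.3.** *The density $G_\alpha$ is positive, radially decreasing and smooth off the origin, and all its derivatives decay rapidly. If $\alpha>2$, it has finite Fisher information, and $\Delta G_\alpha=G_\alpha-G_{\alpha-2}$ is negative on a punctured neighbourhood of 0.*

*Proof.* The first assertions follow from the formula
$$G_\alpha(x)=\frac1{\Gamma(\alpha/2)}\int_0^\infty(4\pi t)^{-d/2}e^{-|x|^2/4t}\,t^{\alpha/2-1}e^{-t}\,dt,$$
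which is checked by Fourier transform, as is the identity for $\Delta G_\alpha$. The Gaussian component has information $d/(2t)$. This is integrable against the mixing law when $\alpha>2$, so $G_\alpha$ has finite information by convexity.

The ratio $G_\alpha(x)/G_{\alpha-2}(x)$ is $2/(\alpha-2)$ times the mean of the probability density proportional to $t^{(\alpha-2-d)/2-1}e^{-t-|x|^2/4t}$. As $x\to0$, this mean tends to $(\alpha-2-d)/2$ if $\alpha-2>d$. Otherwise it tends to 0, because the normalising integral diverges at $t=0$. In both cases the limit of the ratio is less than 1. □
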